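# How Many Splits Can Resampling-Based Multisplit Inference Afford?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The resampling-based Multisplit tests regression coefficients by adding held-out scores over $Q$ random splits and calibrating the standardized sum by sign flipping. We ask how its error rate depends on $Q$. For a Gaussian design with $m$ inactive variables and a Lasso that selects about $k$ of them, we find the limiting error in every open phase when $Q$ and $k$ are powers of $m$. The error is not monotone in $Q$, although no active variable is missed. For bounded $k$, the family-wise error rate of the maxT-method tends in turn to $\alpha$, to one, to about $\alpha/2$ and again to one, with transitions near $Q=m^{0.167}$, $m^{0.343}$ and $m^{1/2}$. The sum test has a different phase diagram. Hence sparsity and screening do not ensure validity. We also give a sufficient condition for arbitrary designs and selection procedures: with boundedly many splits and selected inactive variables, the tests are asymptotically exact when the selection of those variables is completely unstable.

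**Keywords:** high-dimensional linear regression, multiple testing, Multisplit, phase transition, sign flipping

## 1 Introduction

In high-dimensional regression, variables may be selected on one half of the data and tested on the other. The Multisplit of Meinshausen et al. (2009) repeats this $Q$ times and merges the p-values. Vesely et al. (2022) instead add each variable's scores over the splits that select it, standardize the sum, and calibrate it with the sign-flipping test of Hemerik et al. (2020) and De Santis et al. (2025). Their Theorem 2 asserts asymptotic validity for every sparse selection procedure with the screening property.

The number of splits is usually regarded as a Monte Carlo parameter, to be taken large enough for reproducibility (Ritzwoller and Romano, 2023). In this manuscript we show that, for this procedure, it determines whether the error is controlled at all. We compute the phase diagrams of the maximum and of the sum of the scores under Lasso selection. They contain regions where the error tends to one, so the validity theorem does not hold as stated. They also show that the procedure works when different splits select unrelated variables. We prove a version of this last fact for arbitrary designs and selection procedures.

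Dependence between splits is a known obstacle. Aggregated statistics can be non-normal (Kim and Ramdas, 2024; Guo and Shah, 2025), and choosing a winner inflates the variance of cross-fitting (Berman et al., 2026). The closest work is that of Du et al. (2026). They obtain the worst-case mean squared error and tail exponent of repeated cross-validation, and point out that a candidate that is lucky on the whole sample wins in every fold. That is one of the two mechanisms at work below. These papers do not treat scores aggregated only over the selecting splits, or the transitions in $Q$ that result. On the positive side, the central limit theorems of Bayle et al. (2020) and Fava (2025) require the learned object to be stable or convergent. Ours concerns the opposite situation.

Section 2 recalls the method and reduces it to an array of independent normal variables. Sections 3 and 4 treat the maximum and the sum, and Section 5 treats unstable selection. All proofs are in the appendix.

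## 2 High-dimensional linear regression

Let $\mathbf Y=\mathbf X\boldsymbol\beta+\boldsymbol\varepsilon$, with $\boldsymbol\varepsilon\sim\mathcal N_n(\mathbf 0,\mathbf I)$ and $n$ even. The set $\mathcal M$ of variables consists of $m_1$ active variables and a set $\mathcal M_0$ of $m$ inactive ones. For $\mathcal S\subseteq\mathcal M$, the hypothesis $H_{\mathcal S}$ states that $\mathcal S\subseteq\mathcal M_0$. We write $\Phi$ for the standard normal distribution function, and $\bar\Phi=1-\Phi$.

### 2.1 Resampling-based Multisplit

We study what Vesely et al. (2022) call the exact method. Draw $Q$ independent uniform partitions $(\mathcal D_0^q,\mathcal D^q)$ of the observations into halves. The data in $\mathcal D_0^q$ are used to select a set $\mathcal A^q\subseteq\mathcal M$. *Sparsity* means $|\mathcal A^q|\le n/2$. *Screening* means that $\mathcal A^q$ contains all active variables with probability tending to one.

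For $j\in\mathcal A^q$, let $\mathbf R^q_{-j}$ be the residual maker matrix of the variables $\mathcal A^q\setminus\{j\}$ on the observations $\mathcal D^q$, padded with zeros to size $n\times n$. For $j\notin\mathcal A^q$, let $\mathbf R^q_{-j}=\mathbf 0$. Take $\mathbf F_1=\mathbf I$, and let $\mathbf F_2,\dots,\mathbf F_B$ be diagonal matrices of independent uniform signs. The standardized scores are
$$
\tilde U_j^b=\frac{\mathbf u_{jb}^\top\mathbf Y}{\|\mathbf u_{jb}\|},\qquad \mathbf u_{jb}=\sum_{q=1}^Q\mathbf R^q_{-j}\mathbf F_b\mathbf R^q_{-j}\mathbf X_j ,
$$
with $0/0=0$. Let $\tilde U^b_{\mathcal S}$ be the maximum or the sum of $|\tilde U^b_j|$ over $j\in\mathcal S$.

Throughout, $B$ and $\alpha\in(0,1)$ are fixed and $r=(1-\alpha)B$ is an integer. The test rejects $H_{\mathcal S}$ when $\tilde U^1_{\mathcal S}$ exceeds $\tilde U_{\mathcal S}^{(r)}$, the $r$-th smallest of the $B$ values. The maxT-method (Westfall and Young, 1993) uses the maximum and declares $j$ active when $|\tilde U_j^1|>\tilde U^{(r)}_{\mathcal M}$. Its family-wise error rate (FWER) is the probability that it does so for some $j\in\mathcal M_0$.

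### 2.2 Lasso selection

Let $\mathcal A^q$ be the support of the minimizer of
$$
\tfrac12\big\|\mathbf Y_{\mathcal D_0^q}-\sqrt{2/n}\,\mathbf X_{\mathcal D_0^q}\mathbf b\big\|^2+\lambda\|\mathbf b\|_1,\qquad\text{where } 2m\bar\Phi(\lambda)=k .
$$
Thus $k$ is approximately the expected number of inactive variables selected in one split. As in Donoho and Jin (2004), we express the parameters as powers of the dimension.

**Assumption 1** (Gaussian design)**.** The entries of $\mathbf X$ are independent standard normal variables, independent of $\boldsymbol\varepsilon$. The number $m_1\ge0$ and the non-null coefficients are fixed. Moreover $k\ge1$, $Q\ge2$ and, as $m\to\infty$,
$$
k=m^{\kappa+o(1)},\qquad Q=m^{\theta+o(1)},\qquad n\ge(k^2+Q)\,m^{\delta}
$$
for some $0\le\kappa<1$, $\theta\ge0$ and $\delta>0$. If $\theta=0$, then $0<\kappa<1/2$.

Under this assumption, probabilities include the randomness of the design. It allows $n\ll m$ whenever $\kappa<1/2$ and $\theta<1$. Put
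$$
\ell=\sqrt{2\log m},\qquad c=\sqrt{2(1-\kappa)},\qquad \tau=\sqrt2\,\lambda=(c+o(1))\ell ,
$$
and let $J_j=\{q:j\in\mathcal A^q\}$ and $a_j=|J_j|$.

**Lemma 1.** *Under Assumption 1, there are independent standard normal variables $Z_j,W_{jq}$ $(j\in\mathcal M_0,\ q\le Q)$ and a number $\rho=O(m^{-\delta/3})$ such that the following holds with probability tending to one. Every $\mathcal A^q$ contains all active variables and has size at most $n/2$. For all $j\in\mathcal M_0$,*
$$
\{q:|Z_j+W_{jq}|>\tau+\rho\}\subseteq J_j\subseteq\{q:|Z_j+W_{jq}|>\tau-\rho\},\tag{1}
$$
$$
|\tilde U^1_j-G_j|\le\rho,\qquad G_j=\frac{\sum_{q\in J_j}(Z_j-W_{jq})}{\sqrt{a_j(a_j+1)}} .\tag{2}
$$
*The same holds with $\rho\to0$ if $m,k,Q$ are fixed and $n\to\infty$.*

Here $Z_j$ is the full-sample score, and $W_{jq}$ is the imbalance between the halves of split $q$. If $J_j$ were a fixed non-empty set, $G_j$ would be standard normal, and this is the law that sign flipping reproduces.

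To see the effect of selection, take a variable with $Z_j=z\ell$ and $0<z<c$. It is selected when $W_{jq}\approx(c-z)\ell$, so that
$$
G_j\approx\sqrt{\frac{a_j}{a_j+1}}\,(2z-c)\,\ell .
$$
A typical variable selected in a given split has $z\approx c/2$, and the leading term vanishes. Repetition exposes two other kinds of variables. Those with $z>c/2$ may be selected several times, which multiplies their score by up to $\sqrt2$. Those with $z<c/2$ are eventually selected by some extreme split, and receive a large score whose sign is opposite to that of $Z_j$. The latter is the overcorrection familiar from conditionally unbiased estimators of the type introduced by Cohen and Sackrowitz (1989).

## 3 Maximum of the scores

Define three regions of parameters $(\kappa,\theta)$:
$$
\begin{aligned}
\mathcal R_1&:\quad \sqrt{\tfrac32(\kappa+\theta)}+\sqrt{\kappa+5\theta}<c,\\
\mathcal R_2&:\quad (2-c)^2-\kappa<\theta<\tfrac12(1-\kappa),\\
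\mathcal R_3&:\quad \kappa>\tfrac12,\quad\theta>2(1-\kappa).
\end{aligned}
$$
Let $\bar{\mathcal R}_i$ be defined by the corresponding weak inequalities, and put
$$
\alpha_*=1-\prod_{i=r}^{B-1}\frac{2i}{2i+1}.
$$
For large $B$, this is close to $1-\sqrt{1-\alpha}\approx\alpha/2$.

**Theorem 1.** *Under Assumption 1, the maxT-method satisfies*
$$
\mathrm{FWER}\longrightarrow
\begin{cases}
\alpha&\text{in }\mathcal R_1\cup\mathcal R_3,\\
\alpha_*&\text{in }\mathcal R_2,\\
1&\text{outside }\bar{\mathcal R}_1\cup\bar{\mathcal R}_2\cup\bar{\mathcal R}_3 .
\end{cases}
$$
*The rejection probability of the maximum test of $H_{\mathcal M_0}$ has the same limits. If $\kappa>0$, they also hold when $\lambda$ is tuned in each split to select exactly $m_1+k$ variables.*

For bounded $k$, the theorem gives four phases, all of which occur with $n\ll m$.

| Exponent in $Q=m^\theta$ | Limit of the FWER |
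|---|---|
| $0<\theta<(52-8\sqrt{30})/49\approx0.167$ | $\alpha$ |
| $(52-8\sqrt{30})/49<\theta<6-4\sqrt2\approx0.343$ | $1$ |
| $6-4\sqrt2<\theta<1/2$ | $\alpha_*$ |
| $\theta>1/2$ | $1$ |

The first failure begins with variables selected exactly twice. Control returns in $\mathcal R_2$ because the critical value grows with the number of variables ever selected, and overtakes the score of the luckiest one. There, only scores with reversed sign can reach the critical value, which halves the rate of exceedances. Beyond $\theta=1/2$, these reversed scores exceed it with probability tending to one.

Failure does not require many splits. For every fixed $Q\ge2$, the FWER tends to one when $4/(9+2\sqrt6)\approx0.288<\kappa<1/2$. In $\mathcal R_3$, by contrast, the variables with the largest scores are selected in almost every split, and the method reduces to the full-sample maxT-method.

## 4 Sum of the scores

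The sum is the combining function that Vesely et al. (2022) use to bound the number of true discoveries. We study it in their asymptotic regime, letting $n\to\infty$ first.

**Theorem 2.** *In the setting of Assumption 1, let $\pi_{m,n}$ be the probability that the sum test rejects the true hypothesis $H_{\mathcal M_0}$. Then*
$$
\lim_{m\to\infty}\lim_{n\to\infty}\pi_{m,n}=
\begin{cases}
\alpha&\text{if }9\theta+5\kappa<2,\\
0&\text{if }9\theta+5\kappa>2\text{ and }\theta<\frac12(1-\kappa),\\
1&\text{if }\theta>\frac12(1-\kappa).
\end{cases}
$$

Neither combining function is uniformly safer. At $(\kappa,\theta)=(0,0.2)$ the sum test is asymptotically exact, while the error of the maximum test tends to one. In $\mathcal R_3$ the roles are reversed.

Theorem 2 contradicts Theorem 2 of Vesely et al. (2022). Take $m_1=0$, so that screening is automatic, and fix $m,k,Q$ with $\lim_n\pi_{m,n}>\alpha$. Sparsity holds for $n\ge2m$, and $\mathbf X^\top\mathbf X/n\to\mathbf I$ for almost every sequence of rows. Validity for each such fixed design would give $\lim_n\pi_{m,n}\le\alpha$ by Fatou's lemma. The gap in the original proof is that $\mathbf R^q_{-j}$ is treated as non-random, whereas it depends on errors that other splits use for testing.

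## 5 Unstable selection

The exactness in $\mathcal R_1$ suggests that splits behave independently when they select unrelated variables. We prove this for fixed $Q$, any sequence of fixed designs with $n\to\infty$, and any selection procedure based on the first half. For $j\in\mathcal A^q\cap\mathcal M_0$, assume $\mathbf R^q_{-j}\mathbf X_j\ne\mathbf 0$ and let $\mathbf e_{jq}$ be this vector normalized to unit length.

**Assumption 2** (regularity)**.** Screening holds and $|\mathcal A^1\cap\mathcal M_0|\le k$ for a fixed $k$. Both $\max_j\|\mathbf e_{j1}\|_\infty$ and the largest leverage of $\mathbf X_{\mathcal D^1,\mathcal A^1}$ tend to zero in probability.

**Assumption 3** (instability)**.** $P(\mathcal A^1\cap\mathcal A^2\cap\mathcal M_0\neq\emptyset)\to0$, and $\max_{j,h}|\mathbf e_{j1}^\top\mathbf e_{h2}|\to0$ in probability.

**Theorem 3.** *Under Assumptions 2 and 3, for any sequence of non-empty sets $\mathcal S\subseteq\mathcal M_0$, the maximum test and the sum test each reject $H_{\mathcal S}$ with probability*
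$$
\alpha\,P\Big(\mathcal S\cap\bigcup_q\mathcal A^q\ne\emptyset\Big)+o(1).
$$

Variables selected in the same split may be arbitrarily correlated. The main step is the following lemma, which turns orthogonality of the learned directions into independence of the held-out scores.

**Lemma 2.** *Let $\mathbf u\in\mathbb R^n$ and $\omega\in\mathbb R$ be functions of a uniform split $(\mathcal D_0,\mathcal D)$ and of $\boldsymbol\varepsilon_{\mathcal D_0}$. Suppose that $\mathbf u$ is supported on $\mathcal D$ and that $\|\mathbf u\|,|\omega|\le K$ for a constant $K$. Let $\mathbf u'$ be obtained from an independent split and the same $\boldsymbol\varepsilon$. If $\|\mathbf u\|_\infty\to0$ and $\mathbf u^\top\mathbf u'\to0$ in probability, then*
$$
\mathbb E\big[\omega\big(e^{\mathrm i\mathbf u^\top\boldsymbol\varepsilon}-e^{-\|\mathbf u\|^2/2}\big)\,\big|\,\boldsymbol\varepsilon\big]\to0\quad\text{in }L^2 .
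$$

Independence of the splits is essential, as a variant of the cross statistic of Kim and Ramdas (2024) shows. Pair the observations of the two halves, and let $\mathbf u$ be the normalized copy of $\boldsymbol\varepsilon_{\mathcal D_0}$ placed on $\mathcal D$. Exchanging the halves gives an exactly orthogonal direction, but asymptotically the same score.

## 6 Discussion

We have shown that the resampling-based Multisplit can lose all error control when screening holds, and have located the transitions for the Lasso with a Gaussian design. Vesely et al. (2022) observed inflated error rates with the Lasso and attributed them to failures of screening. Our results identify a second cause, which a larger sample does not remove. The guarantee of Meinshausen et al. (2009) is unaffected, since it uses only the marginal law of each split.

The transitions are on a logarithmic scale and should not be read as finite-sample cut-offs; we have not carried out simulations. We have not treated the boundaries between phases, the segment $\theta=0$, $\kappa\ge1/2$, or the approximate method based on summed residual maker matrices. For correlated designs, Theorem 3 gives a sufficient condition, but the phase diagram remains to be found.

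## A Proofs

We write "whp" for "with probability tending to one", and $\circ$ for the entrywise product.

### A.1 Gaussian approximation

**Lemma 1.** *Whp, screening, sparsity, (1) and (2) hold simultaneously.*

*Proof.* Let $\Lambda$ denote a power of $\log n$ that may change from line to line. Let $\mathbf D_q$ be the diagonal indicator matrix of $\mathcal D^q$. Put $\sigma_{qi}=1$ on $\mathcal D_0^q$, $\sigma_{qi}=-1$ on $\mathcal D^q$, and $\sigma_{0i}=1$.

Both $m$ and $Q$ are at most polynomial in $n$. Hoeffding's inequality, concentration of Gaussian polynomials of degree at most four, and a union bound give the following whp.

- All entries of $\mathbf X$ and $\boldsymbol\varepsilon$ are at most $\Lambda$ in absolute value.
- For $q\ne q'$, $|\sum_i\sigma_{qi}\sigma_{q'i}|\le\Lambda\sqrt n$.
- Take the entrywise product of at most four columns of $(\mathbf X,\boldsymbol\varepsilon)$, possibly multiplied by one $\mathbf F_b$, and sum it over a half or an intersection of two halves. Every such sum is within $\Lambda\sqrt n$ of its mean given the splits and signs.

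*Coupling.* Given $\boldsymbol\varepsilon$ and the splits, the vectors
$$
(\tilde Z_j,\tilde W_{j1},\dots,\tilde W_{jQ})=\Big(n^{-1/2}\sum_i\sigma_{qi}X_{ij}\varepsilon_i\Big)_{q=0}^Q\qquad(j\in\mathcal M_0)
$$
are independent and centered normal. Their covariance $\boldsymbol\Gamma$ is entrywise within $\Lambda/\sqrt n$ of $\mathbf I$. Write them as $\boldsymbol\Gamma^{1/2}(Z_j,W_{j1},\dots,W_{jQ})^\top$, enlarging the probability space if necessary.

Since $(\boldsymbol\Gamma^{1/2}-\mathbf I)^2\preceq(\boldsymbol\Gamma-\mathbf I)^2$, each coordinate error has conditional variance at most $Q\Lambda/n$. So whp all these errors are at most $\Lambda\sqrt{Q/n}$. We take $\rho=(k+\sqrt Q)\Lambda/\sqrt n$. This is eventually decreasing in $n$, so the lower bound on $n$ gives $\rho=O(m^{-\delta/3})$.

*Selection.* We use the witness construction of Wainwright (2009). For a given split, put
$$
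\boldsymbol\Sigma=\tfrac2n\mathbf X_{\mathcal D_0^q}^\top\mathbf X_{\mathcal D_0^q},\qquad \boldsymbol\xi=\sqrt{2/n}\,\mathbf X_{\mathcal D_0^q}^\top\boldsymbol\varepsilon_{\mathcal D_0^q},\qquad \mathbf b^*=\sqrt{n/2}\,\boldsymbol\beta .
$$
Then $\xi_j=(\tilde Z_j+\tilde W_{jq})/\sqrt2$ for inactive $j$. Let $\bar{\mathcal A}$ consist of the active variables and those with $|Z_j+W_{jq}|>\tau-1/\ell$. By Chernoff's bound, whp $|\bar{\mathcal A}|\le k\Lambda$ in every split.

Let $\mathbf b^*+\boldsymbol\Delta$ solve the Lasso restricted to $\bar{\mathcal A}$. The optimality conditions give $|(\boldsymbol\Sigma\boldsymbol\Delta)_j|\le\|\boldsymbol\xi\|_\infty+\lambda\le\Lambda$ on $\bar{\mathcal A}$. The entries of $\boldsymbol\Sigma-\mathbf I$ are at most $\Lambda/\sqrt n$. Hence $\|\boldsymbol\Delta\|_\infty\le\Lambda$ and $\|(\boldsymbol\Sigma-\mathbf I)\boldsymbol\Delta\|_\infty\le k\Lambda/\sqrt n$.

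As $\rho\ell\to0$, the optimality conditions hold strictly outside $\bar{\mathcal A}$, so this is the unique Lasso solution. Its $j$-th entry is obtained by soft-thresholding $b_j^*+\xi_j+O(k\Lambda/\sqrt n)$ at $\lambda$. This proves screening, sparsity and (1).

*Scores.* For $q\in J_j$, write $\mathbf R^q_{-j}=\mathbf D_q-\mathbf H$. The Gram matrix of the selected columns on $\mathcal D^q$ is at least $(n/4)\mathbf I$. Therefore
$$
\|\mathbf H\mathbf v\|^2\le\frac4n\sum_{h\in\mathcal A^q\setminus\{j\}}(\mathbf X_h^\top\mathbf D_q\mathbf v)^2\le k\Lambda\qquad(\mathbf v=\boldsymbol\varepsilon\text{ or }\mathbf F_b\mathbf X_j).\tag{3}
$$
Put $\mathbf x_j=\sum_{q\in J_j}\mathbf D_q\mathbf X_j$ and $s_j^2=na_j(a_j+1)/4$. Since $|\mathcal D^q\cap\mathcal D^{q'}|=n/4+O(\Lambda\sqrt n)$ for $q\ne q'$, we have $\|\mathbf x_j\|=s_j(1+O(\Lambda/\sqrt n))$. By (3),
$$
\|\mathbf u_{jb}-\mathbf F_b\mathbf x_j\|\le a_j\sqrt{k\Lambda}.\tag{4}
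$$
For inactive $j$, screening and (3) give
$$
\mathbf u_{j1}^\top\mathbf Y=\mathbf x_j^\top\boldsymbol\varepsilon+O(a_jk\Lambda),\qquad \mathbf x_j^\top\boldsymbol\varepsilon=\frac{\sqrt n}2\sum_{q\in J_j}(\tilde Z_j-\tilde W_{jq}).
$$
Dividing by $\|\mathbf u_{j1}\|$ proves (2). ∎

*Tuned penalty.* Suppose that $\kappa>0$ and that $\lambda_q$ gives exactly $m_1+k$ non-null coefficients. Then $\boldsymbol\Delta$ has at most $2m_1+k$ non-null entries, and the soft-thresholding description holds with error $(\Lambda+\lambda_q)k\Lambda/\sqrt n$. Some inactive variable is selected, so $\lambda_q\le\Lambda$. Hence all active variables and exactly $k$ inactive ones are selected.

Chernoff's bound for the number of $j$ with $|Z_j+W_{jq}|>\tau\pm m^{-\kappa/3}$ now gives $\max_q|\lambda_q-\lambda|=O(\rho+m^{-\kappa/3})$ whp. So Lemma 1 holds with $\rho$ equal to a negative power of $m$, which is all that Theorem 1 uses.

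Let $N$ be the number of inactive variables with $a_j\ge1$, and put
$$
M=\max_{j\in\mathcal M_0}|\tilde U_j^1|,\qquad V=2N\bar\Phi(M),\qquad\psi(x)=P\{\mathrm{Bin}(B-1,x)\ge r\}.
$$

**Lemma 3.** *If $N\to\infty$ in probability, both error probabilities in Theorem 1 equal $\mathbb E\psi(e^{-V})+o(1)$.*

*Proof.* Let $b\ge2$ and let $\mathbf f_b$ be the diagonal of $\mathbf F_b$. Then
$$
\mathbf u_{jb}^\top\mathbf Y=\mathbf f_b^\top\mathbf g_j,\qquad \mathbf g_j=\sum_q(\mathbf R^q_{-j}\mathbf X_j)\circ(\mathbf R^q_{-j}\mathbf Y).
$$
By (3), $\mathbf g_j$ is within $a_jk\Lambda$ of $\mathbf x_j\circ(\beta_j\mathbf X_j+\boldsymbol\varepsilon)$ in norm. With (4), this gives $\tilde U_j^b=O_P(1)$ for each active $j$. For selected inactive $j$, Hoeffding's inequality gives, whp and uniformly,
$$
\tilde U^b_j=\mathbf f_b^\top\boldsymbol\gamma_j+O(\rho),\qquad\|\boldsymbol\gamma_j\|_\infty\le\frac\Lambda{\sqrt n},\qquad\boldsymbol\gamma_j^\top\boldsymbol\gamma_h=1\{j=h\}+O\Big(\frac\Lambda{\sqrt n}\Big),\tag{5}
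$$
where $\boldsymbol\gamma_j=\mathbf x_j\circ\boldsymbol\varepsilon/s_j$.

Condition on the data and the splits. We use two results of Chernozhukov et al.

- A sum of $n$ independent centered vectors in $\mathbb R^N$, with entries at most $\Lambda/\sqrt n$, total coordinate variances bounded below and $N\le n^{O(1)}$, agrees on rectangles with its Gaussian analogue up to $n^{-1/6}$ times a power of $\log n$ (2017, Proposition 2.1).
- The maxima of two centered Gaussian vectors in $\mathbb R^d$, one with unit variances and with covariances differing entrywise by at most $\Delta$, are within $C\Delta^{1/3}\{1\vee\log(d/\Delta)\}^{2/3}$ in Kolmogorov distance (2015, Theorem 2).

So $\max_j|\mathbf f_b^\top\boldsymbol\gamma_j|$ has distribution function $(1-2\bar\Phi(t))^N+o(1)$, uniformly in $t\ge0$. This law has density $O(\ell)$ and escapes to infinity. Hence neither the error $O(\rho)$ nor the active variables affect the approximation.

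An error occurs exactly when at least $r$ of the $B-1$ conditionally independent flipped maxima are below $M$. Finally, $|(1-V/N)^N-e^{-V}|\le1/N$. ∎

The function $\psi$ is the distribution function of $\Theta\sim\mathrm{Beta}(r,B-r)$. Thus, if $P(V\ge x)\to e^{-hx}$ for all $x>0$, the error tends to $1-\mathbb E\Theta^h$. This equals $\alpha$ for $h=1$ and $\alpha_*$ for $h=1/2$. If $V\to0$ in probability, the error tends to one.

### A.2 Properties of the normal array

We call $(Z_j,W_{j1},\dots,W_{jQ})$ a row, and drop $j$ when discussing a single row. The variables $S_q=Z+W_q$ and $T_q=(Z-W_q)/\sqrt2$ are independent for each $q$.

Let $J^-\subseteq J^+$ be the two bounding sets in (1). They are independent across rows. With $p^\pm(Z)=P(1\in J^\pm\mid Z)$, normal tail estimates give
$$
\mathbb Ep^\pm(Z)\sim k/m,\qquad p^\pm(z\ell)=m^{-(c-|z|)_+^2+o(1)},
$$
uniformly for bounded $z$. Recall that $c^2/2=1-\kappa$, and define
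$$
\nu=\begin{cases}\kappa+\theta&\text{if }\theta\le c^2/4,\\ 1-(c-\sqrt\theta)_+^2&\text{otherwise.}\end{cases}
$$

**Lemma 4.** *$N\to\infty$ in probability, and whp $N\le m^{\nu+o(1)}$. If $\theta<c^2/4$, then $N/(kQ)\to1$ in probability.*

*Proof.* Whp $N^-\le N\le N^+$, where $N^\pm$ is the binomial number of rows with $J^\pm\ne\emptyset$. We have
$$
\mathbb EN^+\le m\,\mathbb E\min(1,Qp^+)=m^{\nu+o(1)},
$$
because $1-z^2+\min\{0,\theta-(c-z)_+^2\}$ has maximum $\nu$ over $z\ge0$, attained at $\min\{c/2,(c-\sqrt\theta)_+\}$. Also $\mathbb EN^+\le(1+o(1))kQ$.

Let $\theta<c^2/4$. Given $1\in J^-$, the identity $2Z=S_1+\sqrt2T_1$ shows that $|Z|/\ell\to c/2$, and so $Qp^-(Z)\to0$ in probability. Hence
$$
\mathbb EN^-\ge mQ\,\mathbb E[p^-(1-p^-)^{Q-1}]\sim kQ\to\infty,
$$
and binomial concentration applies. For larger $\theta$, using a subset of the splits shows that $N\to\infty$. ∎

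**Lemma 5.** *Fix $\zeta\in(0,c)$. Each of the following holds whp.*

*(a) Let $a\in\{1,2\}$ and let $z,w$ satisfy $|z|<c-\sqrt\theta$, $z+w>c$ and $z^2+a(w^2-\theta)<1$. Then some row has $|G|/\ell\ge\sqrt{a/(a+1)}\,|z-w|-\zeta$.*

*(b) Every row for which $z=|Z|/\ell$ satisfies $(c-z)_+^2\le\theta-\zeta$ has $J\ne\emptyset$. For such a row, $|G|/\ell$ is within $\zeta$ of $|2z-\max(c,z)|$ if $z\ge\zeta$, and is at most $c+3\zeta$ if $z<\zeta$.*

*(c) Every row satisfies $|Z|\le\ell$ and $Z^2+\sum_{q\in I}W_q^2\le\{1+|I|(\theta+\zeta)\}\ell^2$ for all non-empty sets $I$ of splits.*

*Proof.* Whp all rows have $|Z|\le\ell$ and $\max_q|W_q|=O(\ell)$.

(a) Consider the event that $Z\in[z\ell,z\ell+1]$, that $a$ of the $W_q$ lie in $[w\ell,w\ell+1]$, and that no other index is in $J^+$. On this event $J^-=J^+$ consists of those $a$ indices. Since $Qp^+(Z)\to0$, its probability is $m^{-z^2-a(w^2-\theta)+o(1)}\gg1/m$. So whp it occurs in some row.

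(b) By symmetry take $Z\ge0$. For $z\ge\zeta$, call $q\in J^+$ atypical if $|S_q/\ell-\max(c,z)|>\zeta/2$. For $z<\zeta$, call it atypical if $|S_q|/\ell>c+\zeta/2$. Given $Z$, an index is atypical with probability at most $m^{-\eta}p^-(Z)$, for some $\eta>0$ and uniformly in $z\le1$.

Since $Qp^-\ge m^{\zeta/2}$, Chernoff's bounds show that whp every row under consideration has $|J^-|\ge Qp^-/2$ and at most $6m^{-\eta}Qp^-+3\log m$ atypical indices. These form a vanishing fraction of $J$, and $a\to\infty$. The claim follows from
$$
G=\sqrt{\frac a{a+1}}\Big(2Z-\frac1a\sum_{q\in J}S_q\Big).\tag{6}
$$

(c) For $0<\eta<1$ we have $P(\chi^2_{a+1}>x)\le\eta^{-(a+1)/2}e^{-(1-\eta)x/2}$. Take a union bound over the at most $mQ^a$ pairs of a row and a set of size $a$. For small $\eta$ and large $m$, the total is at most $\sum_{a\ge1}m^{-a\zeta/3}\to0$. ∎

We need two algebraic facts about the regions. First, if $\theta\le c^2/4$ then
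$$
(2-c)^2-2\nu=2\{(c-1)^2-\theta\}.\tag{7}
$$
Second, $\sqrt{\kappa+5\theta}-2\sqrt\theta\ge(\sqrt5-2)\sqrt{\kappa+\theta}$, and $\sqrt5-2>\sqrt2-\sqrt{3/2}$. So in $\mathcal R_1$ we have $c-2\sqrt\theta>\sqrt{2(\kappa+\theta)}$, and squaring gives $c-\sqrt\theta>1$. In $\mathcal R_2$ we have $(2-c)^2<\nu<1$. In both regions, therefore, $c>1$ and $\theta<c^2/4$.

**Lemma 6.** *In $\mathcal R_1\cup\mathcal R_2$ there is $\eta>0$ such that, whp, every row with $a\ge2$ has $G^2\le(\nu-\eta)\ell^2$.*

*Proof.* Put $z=Z/\ell\in[0,1]$ and $w_q=W_q/\ell$. Let $\bar w$ be the mean of the $w_q$ over $J$, and let $d=z-\bar w$. Then $g=G^2/\ell^2=ad^2/(a+1)$. Suppose first that
$$
|z+w_q|\ge c\quad(q\in J),\qquad z^2+\sum_{q\in I}(w_q^2-\theta)\le1\quad(\emptyset\ne I\subseteq J).\tag{8}
$$

Let $z\le c/2$. Summing $z^2+w_q^2\ge\{c^2+(z-w_q)^2\}/2$ over $J$ and using Jensen's inequality, we get
$$
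ad^2/2\le\nu+(a-1)(z^2+\theta-c^2/2)\le\nu .
$$
Hence $g\le2\nu/3$.

Let $z>c/2$. Then $z+w_q\le-c$ would violate (8) for $I=\{q\}$. So $z+\bar w\ge c$ and $d\le2-c$. If $d<0$, then $\bar w^2\ge c^2/4+d^2$, and (8) gives $ad^2\le\nu$ and $g\le\nu/3$. If $d\ge0$ and we are in $\mathcal R_2$, then $g\le(2-c)^2<\nu$.

It remains to consider $d\ge0$ in $\mathcal R_1$. Here $z\ge(c+d)/2$ and $\bar w\ge(c-d)/2\ge c-1>\sqrt\theta$. Thus (8) gives
$$
\frac{d^2}2+(a-1)\Big\{\frac{(c-d)^2}4-\theta\Big\}\le\nu,\qquad 0\le d\le2-c.\tag{9}
$$
Suppose $g\ge\nu$. Then (9) implies $(c-d)^2/4-\theta\le\nu/(2a)\le\nu/4$. With $d_1=\sqrt{3\nu/2}$, the definition of $\mathcal R_1$ reads $c-d_1>\sqrt{\nu+4\theta}$, so $d>d_1$.

The function $f(x)=x^2/2+(c-x)^2/4$ satisfies $f(d)\le\nu+\theta<f(d_1)$. It is convex, with minimum $c^2/6$ at $c/3$. Hence $d_1<c/3$, that is, $\nu<2c^2/27$. This yields the contradiction
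$$
c^2/6\le f(d)\le2\nu<4c^2/27 .
$$
So (9) implies $g<\nu$.

By (1) and Lemma 5(c), whp the rows satisfy (8) with $(c-\zeta,\theta+\zeta)$ in place of $(c,\theta)$, for any fixed small $\zeta>0$. The explicit bounds above are continuous in these parameters. In the last case, (9) bounds $a$ uniformly for small $\zeta$, so the strict inequality persists with a positive margin by compactness. ∎

### A.3 Maximum of the scores

**Theorem 1.** *The error tends to $\alpha$ in $\mathcal R_1\cup\mathcal R_3$, to $\alpha_*$ in $\mathcal R_2$, and to one outside $\bar{\mathcal R}_1\cup\bar{\mathcal R}_2\cup\bar{\mathcal R}_3$.*

*Proof.* By Lemmas 3 and 4, it suffices to find the limit law of $V$.

*Regions $\mathcal R_1$ and $\mathcal R_2$.* Fix $x>0$ and define $t=(\sqrt\nu+o(1))\ell$ by $2kQ\bar\Phi(t)=x$. For a row, consider the events
$$
\begin{aligned}
E^+&=\{|Z|\le\ell,\text{ and }|T_q|>t-\rho\text{ for some }q\in J^+\},\\
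E^-&=\{J^-=J^+=\{q\}\text{ and }|T_q|>t+\rho\text{ for some }q\}.
\end{aligned}
$$
By Lemmas 1 and 6, whp the occurrence of $E^-$ in some row implies $M>t$, which in turn implies $E^+$ in some row.

By independence of $S_1$ and $T_1$,
$$
P(1\in J^\pm,\ |T_1|>t\mp\rho)\sim\frac x{mQ}.
$$
Given this event, $|S_1|/\ell\to c$ and $|T_1|/\ell\to\sqrt\nu$, and the two signs are independent and uniform. So $|Z|/\ell$ converges in law to the uniform distribution on the two points
$$
z_\pm=|c\pm\sqrt{2\nu}|/2 .
$$
In both regions $z_-<c/2<\min(1,c-\sqrt\theta)$. In $\mathcal R_1$, (7) gives $z_+<1<c-\sqrt\theta$. In $\mathcal R_2$ we have $z_+>1$.

Put $h=1$ in $\mathcal R_1$ and $h=1/2$ in $\mathcal R_2$. A union bound gives $mP(E^+)\le hx+o(1)$. Since $Qp^+(z\ell)\to0$ locally uniformly for $|z|<c-\sqrt\theta$,
$$
mP(E^-)=mQ\,\mathbb E\big[(1-p^+)^{Q-1};\,1\in J^-,\ |T_1|>t+\rho\big]\ge hx-o(1).
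$$
The rows are independent, so $P(M\le t)\to e^{-hx}$. As $N/(kQ)\to1$, we obtain $P(V\ge x)\to e^{-hx}$.

*Region $\mathcal R_3$.* Here $c<1$ and $\theta>c^2$, so Lemma 5(b) applies to every row and $N=m$ whp. Put $z_1=(1+c)/2$. Rows with $|Z|\le z_1\ell$ have $|G|\le(z_1+3\zeta)\ell$, where $\zeta$ is arbitrarily small.

For the other rows, $1-p^-(Z)\le m^{-\eta}$ for some $\eta>0$. So whp they all satisfy $Q-a\le6Qm^{-\eta}+3\log m$ and $|\sum_{q\le Q}W_q|\le\ell\sqrt Q$. Hence $G=Z+o(1/\ell)$ uniformly over these rows. It follows that $M=\max_j|Z_j|+o_P(1/\ell)$, and $V$ is asymptotically standard exponential.

*Remaining parameters.* By Lemma 4, $V\to0$ if whp $M\ge(\sqrt\nu+\eta)\ell$ for some $\eta>0$. For each $z\in(0,1)$, whp some row has $Z\in[z\ell,z\ell+1]$. Thus Lemma 5(b) gives
$$
M/\ell\ge|2z-\max(c,z)|-o_P(1)\qquad\text{if }\theta>0,\quad(c-\sqrt\theta)_+<z<1.\tag{10}
$$
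We distinguish four cases.

1. *$\theta\le c^2/4$ and $c-\sqrt\theta\ge1$.* Take $d=\sqrt{3\nu/2}$, $z=(c+d)/2$ and $w=(c-d)/2$. By (7), $d<2-c$, so $z<1\le c-\sqrt\theta$ and $w>0$. Outside $\bar{\mathcal R}_1$ we have $4w^2<\nu+4\theta$, and hence
$$
z^2+2(w^2-\theta)=1-\nu/4+w^2-\theta<1 .
$$
Increase $z$ slightly, so that $z+w>c$ and $\frac23(z-w)^2>\nu$. Then apply Lemma 5(a) with $a=2$.

2. *$\theta\le c^2/4$ and $c-\sqrt\theta<1$.* Assumption 1 forces $\theta>0$. Letting $z\uparrow1$ in (10) gives the lower bound $\min(1,2-c)$, which exceeds $\sqrt\nu$ outside $\bar{\mathcal R}_2$.

3. *$c^2/4<\theta<c^2$.* Put $z_0=c-\sqrt\theta$. Then
$$
\nu=1-z_0^2=\kappa+\theta-2(\sqrt\theta-c/2)^2 .
$$
If $c\le1$, let $z\uparrow1$ in (10). If $c>1$, put $d=\sqrt{2(\kappa+\theta)}$ and
$$
z=\max\{(c-d)/2,\,-z_0\},\qquad w=\sqrt{1+\theta-z^2}.
$$
Since $c>\sqrt\theta$ and $d>\sqrt\theta$, we have $z<z_0$. If $z=(c-d)/2$, then $w=(c+d)/2$ and $(w-z)^2=d^2>2\nu$. Otherwise $w=\sqrt{\theta+\nu}\ge(c+d)/2$ and $(w-z)^2\ge\nu+c^2>2\nu$. In both situations $z+w\ge c$ and $w>z$. For small $\zeta>0$, the point $(z+\zeta+\zeta^2,\,w-\zeta)$ satisfies the strict conditions of Lemma 5(a) with $a=1$, which gives the required bound.

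4. *$\theta\ge c^2$.* Here $\nu=1$, and $c>1$ outside $\bar{\mathcal R}_3$. Letting $z\downarrow0$ in (10) gives the lower bound $c>1$. ∎

### A.4 Sum of the scores

**Theorem 2.** *The iterated limit of $\pi_{m,n}$ is $\alpha$ if $9\theta+5\kappa<2$, zero if $9\theta+5\kappa>2$ and $\theta<c^2/4$, and one if $\theta>c^2/4$.*

*Proof.* For fixed $m$ and $n\to\infty$, Lemma 1 reduces the observed scores to the array with $\rho=0$. By (5) and Lindeberg's theorem, the flipped scores of the $N$ selected inactive variables become conditionally independent standard normal variables.

Put $\mu=\sqrt{2/\pi}$ and $A_j=(|G_j|-\mu)1\{a_j\ge1\}$. As $m\to\infty$ we have $N\to\infty$, so the central limit theorem for the flipped sums gives
$$
\lim_n\pi_{m,n}=\mathbb E\psi(\Phi(L))+o(1),\qquad L=\frac{\sum_jA_j}{\sqrt{N(1-\mu^2)}} .
$$
We show that $L$ tends to $\mathcal N(0,1)$, to $-\infty$ and to $+\infty$ in the three cases. Write $p=p^\pm$.

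*Suppose $\theta<c^2/4$.* The variable $A'=\sum_{q\in J}(|T_q|-\mu)$ has mean zero, because $T_q$ is independent of $S_q$. It equals $A$ when $a\le1$. When $a\ge2$ we have $|G|\le\sum_{q\in J}|T_q|/\sqrt3$, so
$$
\sum_{q\in J}(0.4|T_q|-1)\le A'-A\le\sum_{q\in J}|T_q| .\tag{11}
$$
Let $E=\{1\in J,\ a\ge2\}$. Then $P(E\mid Z)$ is within constant factors of $p\min(1,Qp)$. Hence $mQP(E)=m^{\nu_2+o(1)}$, where
$$
\nu_2=\max_{z\ge0}\big[1+\theta-z^2-(c-z)_+^2+\min\{0,\theta-(c-z)_+^2\}\big].
$$
The unique maximizer is $z_*=\min(2c/3,\,c-\sqrt\theta)>c/2$, and so $\nu_2<\nu$.

Given $E$, we have $|Z|/\ell\to z_*$ and $\operatorname{sign}(Z)S_1/\ell\to c$ in probability. Therefore $|T_1|/\ell\to(2z_*-c)/\sqrt2>0$. Also $\mathbb E(|T_1|\mid E)=O(\ell)$, since $P(E)$ is at least a fixed negative power of $m$. Taking expectations in (11),
$$
m\,\mathbb EA=-m^{\nu_2+o(1)} .
$$

Next, $|G|\le\sqrt2\max_q|T_q|$, and this maximum can be truncated at a large multiple of $\ell$ with negligible effect on moments. So rows with $a\ge2$ change the sums of second and third moments by at most $m^{\nu_2+o(1)}=o(kQ)$. It follows that $m\operatorname{var}(A)\sim kQ(1-\mu^2)$ and $m\mathbb E|A|^3=O(kQ)$.

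By Lyapunov's theorem and Lemma 4, up to a factor $1+o_P(1)$, $L$ is an asymptotically standard normal variable minus $m^{\nu_2-\nu/2+o(1)}$. It remains to find the sign of this exponent.

- If $\theta\le c^2/9$, then $\nu_2=1+2\theta-2c^2/3$, and $\nu_2-\nu/2=(9\theta+5\kappa-2)/6$.
- If $\theta>c^2/9$, then $9\theta+5\kappa>2$, and $\nu_2=\nu-2(c/2-\sqrt\theta)^2>\nu-\theta/2\ge\nu/2$.

This proves the first two cases.

*Suppose $\theta>c^2/4$.* Condition a row on $a\ge1$. The maximization in Lemma 4 shows that $|Z|/\ell\to z_0=(c-\sqrt\theta)_+<c/2$. Since $P(a\ge1\mid Z)$ increases with $|Z|$, the conditional law of $|Z|$ dominates the unconditional one. In particular, $\tau|Z|\to\infty$ in probability.

Given $Z$ and $J$, the $S_q$ with $q\in J$ follow the law $\mathcal N(Z,1)$ conditioned on $|S_q|>\tau$. Each has the opposite sign to $Z$ with probability at most $e^{-2\tau|Z|}$, and $|S_q|-\tau$ has bounded mean when $|Z|\le\tau$. Their average is therefore $\{c\operatorname{sign}(Z)+o_P(1)\}\ell$. By (6),
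$$
|G|\ge\{c-2z_0-o_P(1)\}\,\ell/\sqrt2 .
$$
So all but a vanishing fraction of the selected rows have $|G|\ge\eta\ell$ for some $\eta>0$, and $L\to+\infty$. ∎

### A.5 Unstable selection

**Lemma 2.** *If $\|\mathbf u\|_\infty\to0$ and $\mathbf u^\top\mathbf u'\to0$, then $\mathbb E[\omega(e^{\mathrm i\mathbf u^\top\boldsymbol\varepsilon}-e^{-\|\mathbf u\|^2/2})\mid\boldsymbol\varepsilon]\to0$ in $L^2$.*

*Proof.* We combine the product approximation of McLeish (1974) with the Hoeffding decomposition, which Du et al. (2026) use to bound second moments in repeated cross-validation.

Absorb $e^{-\|\mathbf u\|^2/2}$ into $\omega$. Given the split and $\boldsymbol\varepsilon_{\mathcal D_0}$,
$$
\mathbb E\Big|e^{\mathrm i\mathbf u^\top\boldsymbol\varepsilon+\|\mathbf u\|^2/2}-\prod_l(1+\mathrm iu_l\varepsilon_l)\Big|^2=e^{\|\mathbf u\|^2}-\prod_l(1+u_l^2).
$$
The right side is bounded and tends to zero in probability. Writing $u^I=\prod_{l\in I}u_l$, the product on the left equals $1+\sum_{d\ge1}\mathrm i^dP_d$, where
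$$
P_d=\sum_{|I|=d}u^I\varepsilon^I,\qquad\mathbb EP_d^2\le K^{2d}/d! .
$$
It therefore suffices to show, for each fixed $d\ge1$, that $\Psi=\mathbb E(\omega P_d\mid\boldsymbol\varepsilon)\to0$ in $L^2$. Let $\Psi_C$, for $C\subseteq\{1,\dots,n\}$, be its Hoeffding components in $\boldsymbol\varepsilon$, and fix an integer $s\ge4d$.

*Small sets.* We have $\Psi=\sum_{|I|=d}\phi_I\varepsilon^I$, with $\phi_I=\mathbb E(\omega u^I\mid\boldsymbol\varepsilon)$. The function $\phi_I$ does not depend on $\boldsymbol\varepsilon_I$, because $u^I=0$ unless $I\subseteq\mathcal D$. So $\phi_I\varepsilon^I$ has components only on sets $C\supseteq I$. By the Cauchy–Schwarz inequality,
$$
\sum_{|C|\le s}\mathbb E\Psi_C^2\le2^s\sum_I\mathbb E\phi_I^2=2^s\,\mathbb E\Big[\omega\omega'\sum_{|I|=d}u^Iu'^I\Big].
$$
The last sum is bounded and equals $(\mathbf u^\top\mathbf u')^d/d!+O(\|\mathbf u\|_\infty^2)$. So the right side tends to zero.

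*Large sets.* For a fixed split, the component of $\omega P_d$ on $C$ vanishes unless $|C\cap\mathcal D|=d$. The variable $|C\cap\mathcal D|$ has mean $|C|/2$ and variance at most $|C|/4$. For $|C|>s$, Chebyshev's inequality gives $P(|C\cap\mathcal D|=d)\le4/s$. The Cauchy–Schwarz inequality over the split then yields
$$
\sum_{|C|>s}\mathbb E\Psi_C^2\le\frac4s\,\mathbb E(\omega P_d)^2 .
$$
Let $n\to\infty$ and then $s\to\infty$. ∎

**Theorem 3.** *Under Assumptions 2 and 3, both tests reject $H_{\mathcal S}$ with probability $\alpha P(\mathcal S\cap\bigcup_q\mathcal A^q\ne\emptyset)+o(1)$.*

*Proof.* Let $\mathbf E_q$ be the $n\times k$ matrix with columns $\mathbf e_{jq}$ for $j\in\mathcal S\cap\mathcal A^q$, padded with zero columns. Put $\mathbf C_q=\mathbf E_q^\top\mathbf E_q$ and $\mathbf C=\operatorname{diag}(\mathbf C_1,\dots,\mathbf C_Q)$. Passing to a subsequence, assume that $\mathbf C$ converges in law.

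Whp, screening holds in all splits and no inactive variable is selected twice. The observed scores in $\mathcal S$ are then, apart from zeros, the entries of the vectors $\mathbf E_q^\top\boldsymbol\varepsilon$.

*Observed scores.* Fix vectors $\mathbf t_q\in\mathbb R^k$ and bounded continuous functions $\omega_q$. Apply Lemma 2 with $\mathbf u=\mathbf E_q\mathbf t_q$ and $\omega=\omega_q(\mathbf C_q)$. Since the splits are independent given $\boldsymbol\varepsilon$,
$$
\mathbb E\prod_q\omega_q(\mathbf C_q)e^{\mathrm i\mathbf t_q^\top\mathbf E_q^\top\boldsymbol\varepsilon}-\mathbb E\prod_q\omega_q(\mathbf C_q)e^{-\mathbf t_q^\top\mathbf C_q\mathbf t_q/2}\longrightarrow0 .
$$
So in the limit, the observed scores are $\mathcal N(\mathbf 0,\mathbf C)$ given $\mathbf C$.

*Flipped scores.* Let $b\ge2$, $\mathbf e=\mathbf e_{jq}$ and $\mathbf R^q_{-j}=\mathbf D_q-\mathbf H$. Given split $q$ and its selection half, both $\|\mathbf H\mathbf F_b\mathbf e\|^2$ and $(\mathbf e^\top\mathbf F_b\mathbf H\boldsymbol\varepsilon)^2$ have mean $\sum_ie_i^2H_{ii}=o_P(1)$. Hence
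$$
\tilde U^b_j=\mathbf f_b^\top(\mathbf e\circ\boldsymbol\varepsilon)+o_P(1).
$$

Let $\mathbf e'=\mathbf e_{hq'}$, allowing $q'=q$. Given the splits, $\mathbf e\circ\mathbf e'$ is supported on $\mathcal D^q\cap\mathcal D^{q'}$ and does not depend on the errors there. So $\sum_ie_ie_i'\varepsilon_i^2$ has conditional mean $\mathbf e^\top\mathbf e'$ and conditional variance at most $2\|\mathbf e\|_\infty^2$. Similarly, $\sum_ie_i^4\varepsilon_i^4=o_P(1)$. By Assumption 3 and Lyapunov's theorem, given the data and the splits, the $B-1$ flipped vectors are independent and asymptotically $\mathcal N(\mathbf 0,\mathbf C)$.

In the limit, therefore, all $B$ score vectors are independent and identically distributed given $\mathbf C$. If $\mathbf C\ne\mathbf 0$, the combined statistics have a continuous law, and the rejection probability is $(B-r)/B=\alpha$. If $\mathbf C=\mathbf 0$, no variable of $\mathcal S$ is selected and the test does not reject. The trace of $\mathbf C$ is an integer, so the probabilities of these two events converge along the subsequence. As the subsequence was arbitrary, the claim follows. ∎
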